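# Additivity of conditional quantiles under independent scale effects

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a response that is a sum of independent effects, one for each covariate, has an additive conditional quantile function. Each effect is a location-scale transform of an error with bounded density and full support. Each scale function is continuous and non-constant and has a zero. For three or more covariates, the $\tau$-quantile is additive if and only if every error, centered at its $\tau$-quantile, is a scale mixture of one explicit law. For the median this means symmetry. At any other level it forces an infinite moment of order $1/\max\{\tau,1-\tau\}$, and this order is sharp. The set of levels at which additivity holds is empty, an arithmetic progression, or the whole interval. All these sets occur, and the last case characterizes Cauchy errors. For a class of analytic densities the scale functions need not vanish, and a common error term can be included if all errors are integrable.

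**Keywords** Quantile regression · Additive model · Random coefficients · Characterization of distributions · Mellin transform

## 1 Introduction

Additive quantile regression represents a conditional quantile as a sum of functions of single covariates. Estimators are available from De Gooijer and Zerom (2003), Horowitz and Lee (2005), Lee et al. (2010) and Dette and Scheder (2011), and a test of additivity at a fixed level $\tau$ was developed by Dette et al. (2015). It is tempting to read a rejection as evidence that the covariates interact. For the conditional mean this is justified, since a sum of separate effects has an additive mean even when the effects are random. The quantile of a sum of independent effects, however, need not be the sum of their quantiles. We therefore ask which error distributions make the null hypothesis of that test true when each covariate contributes its own independent noise.

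Some sufficient conditions are classical. Symmetric errors have additive medians. Positive combinations of independent copies of a strictly stable variable are all negative with the same probability (Zolotarev 1986), and mixing over the scale preserves this property. Cauchy errors have additive quantiles at every level, and separate subadditivity from superadditivity of the value-at-risk (Ibragimov 2009). The closest necessary conditions come from risk theory and involve all levels at once. Imamura and Kato (2025) prove that integrable variables whose quantiles are subadditive at every level are comonotone. Chen et al. (2025, 2026) study superadditivity at every level for variables with infinite mean. These results leave open what additivity at one level implies, which is the situation in quantile regression. We are not aware of a characterization in that case, even for the median.

We give such a characterization for three or more independent scale effects. It assumes bounded error densities with full support and scale functions that vanish somewhere, but no moments. The answer is a form of symmetry adapted to the level: for $\tau\ge 1/2$, the part of the error distribution below the quantile is unrestricted and determines the part above it. In particular, errors with finite variance have no additive quantile other than possibly the median. We also find all sets of levels at which additivity can hold. For example, it can hold at the 99 percentiles and at no other level, whereas additivity at $1/4$, $1/2$ and $1/\sqrt2$ forces Cauchy errors.

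Section 2 introduces the model and the relevant distributions. The results are stated in Sect. 3, including a version for analytic densities with a common error term. Section 4 gives examples and consequences for the test and its bootstrap. The proofs are in Appendices A, B and C.

## 2 Preliminaries: independent effects and $\tau$-symmetry

Let $X=(X_1,\dots,X_d)^T$ have a positive density $f$ on $[0,1]^d$, and let $Q(\tau|x)$ be the conditional $\tau$-quantile of $Y$ given $X=x$. The hypothesis of additivity at the level $\tau\in(0,1)$ is

$$H_0(\tau):\quad Q(\tau|x)=c(\tau)+\sum_{k=1}^d Q_k(\tau|x_k),\qquad x\in[0,1]^d. \tag{1}$$

We study it in the model

$$Y=\sum_{k=1}^d\{m_k(X_k)+\sigma_k(X_k)\varepsilon_k\},\tag{2}$$

where $X,\varepsilon_1,\dots,\varepsilon_d$ are independent. Throughout, the functions $m_k$ and $\sigma_k$ are continuous, and each $\sigma_k$ is non-negative and non-constant. The errors may have different distributions. We write $q_k(\tau)$ for the $\tau$-quantile of $\varepsilon_k$.

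**Assumption 1** Each error has a bounded density and a strictly increasing distribution function on $\mathbb R$.

**Assumption 2** Each function $\sigma_k$ has a zero in $[0,1]$.

The random coefficient model $Y=\sum_k\varepsilon_kX_k$ with independent coefficients satisfies Assumption 2.

We next define a random variable $V_\tau$. Let $V_{1/2}$ take the values $\pm1$ with probability $1/2$ each. For $\tau>1/2$ put $\rho=(1-\tau)/\tau$. Let $P(V_\tau=-1)=\tau$, and distribute the remaining mass on $(0,\infty)$ with density

$$\kappa_\tau(v)=\frac{\sin(\pi\rho)}{\pi}\,\frac{v^{\rho}}{1+2v^{1/\tau}\cos(\pi\rho)+v^{2/\tau}}.\tag{3}$$

For $\tau<1/2$ put $V_\tau=-V_{1-\tau}$. The density (3) is familiar from the theory of stable laws and Mittag-Leffler functions [see Lamperti (1958), Zolotarev (1986) and Simon (2010)].

Substitute $u=v^{1/\tau}$ and use the classical integral

$$\int_0^\infty\frac{u^s\,du}{1+2u\cos\theta+u^2}=\frac{\pi\sin(s\theta)}{\sin\theta\,\sin(\pi s)},\qquad |\operatorname{Re}s|<1,\quad 0<\theta<\pi.$$

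This gives, for $\tau\ge1/2$ and $|\operatorname{Re}z|<1/\tau$,

$$E\big[|V_\tau|^zI\{V_\tau<0\}\big]=\tau,\qquad E\big[|V_\tau|^zI\{V_\tau>0\}\big]=\tau\,\frac{\sin(\pi(1-\tau)z)}{\sin(\pi\tau z)}.\tag{4}$$

The values $z=0$ and $z=1$ show that the total mass is one and that $E[V_\tau]=0$.

**Definition 1** A random variable is called *$\tau$-symmetric* if it is distributed as $WV_\tau$, where $W>0$ is independent of $V_\tau$.

For $\tau=1/2$ this is ordinary symmetry without an atom at zero.

## 3 Characterization of additivity

We first consider a single level.

**Theorem 1** *Consider model (2) with $d\ge3$ under Assumptions 1 and 2. Then $H_0(\tau)$ holds if and only if $\varepsilon_k-q_k(\tau)$ is $\tau$-symmetric for every $k$. In this case*

$$Q(\tau|x)=\sum_{k=1}^d\{m_k(x_k)+\sigma_k(x_k)q_k(\tau)\}.\tag{5}$$

*The condition is sufficient for every $d$ and without Assumption 2.*

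**Corollary 1** *Suppose that the assumptions of Theorem 1 and $H_0(\tau)$ hold.*

*(a) If $\tau=1/2$, every error is symmetric about its median.*

*(b) If $\tau\ne1/2$, then $E|\varepsilon_k|^{\alpha}=\infty$ for every $k$, where $\alpha=1/\max\{\tau,1-\tau\}\in(1,2)$. The exponent $\alpha$ cannot be lowered.*

*(c) If some $\varepsilon_k$ is integrable, then $\tau=P(\varepsilon_k\le E\varepsilon_k)$.*

**Remark 1** The condition $d\ge3$ is needed. Let $v_1,v_2,W_1,W_2$ be independent, with $P(v_k=-1)=\tau=1-P(v_k=1)$ and with $W_k>0$ continuously distributed. For all $s_1,s_2>0$,

$$P(s_1v_1W_1+s_2v_2W_2\le0)=\tau^2+\tau(1-\tau)\{P(s_1W_1\ge s_2W_2)+P(s_1W_1\le s_2W_2)\}=\tau.$$

For $d=2$, the hypothesis $H_0(\tau)$ is thus compatible with errors having all moments, at any given level. Lemma 1 below gives an exact criterion for this case too.

By Corollary 1(c), a single integrable error leaves at most one additive level. The next result determines what can happen in general. Let $\mathcal T$ be the set of all $\tau\in(0,1)$ for which $H_0(\tau)$ holds.

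**Theorem 2** *Consider model (2) with $d\ge3$ under Assumptions 1 and 2.*

*(a) The set $\mathcal T$ is empty, equals $(0,1)$, or equals $(\tau_0+h\mathbb Z)\cap(0,1)$ for some $\tau_0\in(0,1)$ and $h>0$.*

*(b) We have $\mathcal T=(0,1)$ if and only if every error has a Cauchy distribution.*

*(c) Every set listed in (a) occurs for suitable identically distributed errors satisfying Assumption 1.*

Additivity on a given non-empty set of levels therefore forces Cauchy errors precisely when that set lies in no arithmetic progression. No finite set of rational levels is enough. Three levels are enough if the ratio of their two spacings is irrational.

In applications the scale functions may stay away from zero, and there may be a common error $\varepsilon_0$, independent of all other variables:

$$Y=\varepsilon_0+\sum_{k=1}^d\{m_k(X_k)+\sigma_k(X_k)\varepsilon_k\}.\tag{6}$$

We treat both features under the following condition.

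**Assumption 3** Each error density is positive on $\mathbb R$. For some $\eta>0$ it has a holomorphic extension to $\Omega=\{z:|\operatorname{Im}z|<\eta(1+|\operatorname{Re}z|)\}$ whose modulus is bounded by a constant multiple of $(1+|z|)^{-1-\eta}$.

This condition implies Assumption 1. It holds for normal, skew-normal, logistic and Student distributions, and for their finite mixtures.

**Theorem 3** *Let Assumption 3 hold. Assumption 2 is not required.*

*(a) In model (2) with $d\ge3$, $H_0(\tau)$ holds if and only if every $\varepsilon_k-q_k(\tau)$ is $\tau$-symmetric.*

*(b) In model (6) with $d\ge2$ and integrable errors, $H_0(\tau)$ holds if and only if $\varepsilon_k-E\varepsilon_k$ is $\tau$-symmetric for $k=0,\dots,d$. If the errors have finite variances, this means that $\tau=1/2$ and that all errors are symmetric about their means.*

**Remark 2** Part (b) needs some regularity. If $\varepsilon_0$ is uniform on $[-1,1]$ and $|\sum_k\sigma_k(x_k)\varepsilon_k|\le1/4$, then

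$$Q(\tau|x)=2\tau-1+\sum_{k=1}^d\{m_k(x_k)+\sigma_k(x_k)E\varepsilon_k\}$$

for all $\tau\in[1/4,3/4]$. Our results do not classify model (6) when some error has no mean.

## 4 Examples and consequences for testing

### 4.1 Examples

Consider model (2) with $d\ge3$. For normal errors Theorem 3 gives $\mathcal T=\{1/2\}$. If one of the errors is replaced by an asymmetric skew-normal variable, then $\mathcal T$ is empty.

Now let Assumption 2 hold, and let all errors have the distribution function

$$F(y)=\frac12+\frac{\arctan y}{\pi}+b\,\frac{y(1-y^2)}{(1+y^2)^4},\qquad 0<b<\frac1\pi.$$

Then the three quartiles are additive and no other quantile is. This is the case $\tau_0=1/2$, $h=1/4$ of the construction in Appendix B.

### 4.2 The test and its bootstrap

Under their regularity conditions, Dette et al. (2015, Theorem 3) show that their statistic converges to

$$E\big[\{F(Q_{\rm add}(\tau|X)|X)-\tau\}^2\,\omega^2(X)f(X)\big].$$

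Here $F(\cdot|x)$ is the conditional distribution function, $Q_{\rm add}$ is an additive approximation of $Q$, and $\omega$ is a weight function.

Consider model (6) with $d\ge2$, Assumption 3 and finite variances. Suppose that $\omega>0$ on a closed box and that each $\sigma_k$ is non-constant on the corresponding side of the box. Theorem 3(b), applied to this box, shows that the limit is positive unless $\tau=1/2$ and all errors are symmetric. Outside that exceptional case, and whenever the consistency result applies, the test rejects with probability tending to one, although the response is a sum of separate effects.

The wild bootstrap of Dette et al. (2015) multiplies absolute residuals by the two-point weights of Remark 1 [see also Feng et al. (2011)]. A sum of three such weights is negative with probability $\tau^2(3-2\tau)$, which differs from $\tau$ unless $\tau=1/2$. For $\tau>1/2$, the variable $V_\tau$ is obtained from this weight by spreading its positive atom according to (3). By Lemmas 1 and 2, for $\tau\neq1/2$ every positive combination of any number of independent copies of $V_\tau$ is negative with probability exactly $\tau$. We make no claim about the validity of a bootstrap with these weights.

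## Appendix A: Proof of Theorem 1

Mellin transforms are a standard tool for characterizations by quotients of two variables [see Kotlarski (1962)]. Here we combine them with Fourier inversion, in the spirit of Gil-Pelaez (1951), to handle any number of summands.

For a random variable $Z$ with $P(Z=0)=0$ and for $\xi\in\mathbb R$, put $M^\pm(\xi)=E[|Z|^{i\xi}I\{\pm Z>0\}]$. With principal branches, define

$$A(\xi)=E[(-iZ)^{i\xi}]=e^{\pi\xi/2}M^+(\xi)+e^{-\pi\xi/2}M^-(\xi),$$

$$B(\xi)=E[(iZ)^{i\xi}]=e^{-\pi\xi/2}M^+(\xi)+e^{\pi\xi/2}M^-(\xi).$$

These functions are continuous, and $A(0)=B(0)=1$. For every $c\in\mathbb C$,

$$B(\xi)-e^{c\xi}A(\xi)=2e^{c\xi/2}\Big\{\sinh\frac{(\pi-c)\xi}{2}\,M^-(\xi)-\sinh\frac{(\pi+c)\xi}{2}\,M^+(\xi)\Big\}.\tag{7}$$

The transforms of $Z_k$ are denoted by $A_k$, $B_k$ and $M_k^\pm$.

**Lemma 1** *Let $Z_1,\dots,Z_d$ be independent with $P(Z_k<0)=\tau$. Assume that $P(\sum_ks_kZ_k=0)=0$ for all $s\in[0,\infty)^d\setminus\{0\}$. Then*

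$$P\Big(\sum_{k=1}^ds_kZ_k\le0\Big)=\tau\quad\text{for all }s\in(0,\infty)^d\tag{8}$$

*holds if and only if*

$$\prod_{k=1}^dA_k(\xi_k)=\prod_{k=1}^dB_k(\xi_k)\quad\text{whenever }\xi_1+\dots+\xi_d=0.\tag{9}$$

*Proof* Both statements hold for $d=1$, so let $d\ge2$. The function

$$r(s)=E\Big[\operatorname{sgn}\sum_ks_kZ_k\Big]-(1-2\tau)$$

is continuous on $[0,\infty)^d\setminus\{0\}$ and homogeneous of degree zero. Statement (8) says that $r=0$.

Choose non-zero functions $w_k\in C_c^\infty(0,\infty)$ with $\int w_k=0$. Put

$$\psi_k(t)=\int e^{its}w_k(s)\,ds,\qquad g_k(t)=E[\psi_k(tZ_k)].$$

Since $\psi_k$ is a Schwartz function with $\psi_k(0)=0$, the two functions $u\mapsto\psi_k(\pm e^u)$ are Schwartz functions. The functions $u\mapsto g_k(\pm e^u)$ are averages of their translates. Hence they are bounded and integrable, and their Fourier transforms decrease rapidly.

We use $\operatorname{sgn}y=(\pi i)^{-1}\int_0^\infty(e^{ity}-e^{-ity})\,dt/t$, where the partial integrals are uniformly bounded. Integrate first against $\prod_kw_k$ and then take expectations. The second step is justified because $\int_0^\infty|\psi_1(ty)|\,dt/t$ is bounded in $y\ne0$. We obtain

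$$\int r(s)\prod_kw_k(s_k)\,ds=\frac1{\pi i}\int_0^\infty\Big\{\prod_kg_k(t)-\prod_kg_k(-t)\Big\}\frac{dt}t.$$

For $y\ne0$ and $0<\operatorname{Re}z<1$, the gamma integral gives

$$\int_0^\infty\psi_k(ty)t^{z-1}dt=\Gamma(z)(-iy)^{-z}\int s^{-z}w_k(s)\,ds.$$

As $\int w_k=0$, both sides are holomorphic for $\operatorname{Re}z>-1$, so the identity extends to $z=-i\xi$. Define

$$\gamma_k(\xi)=\Gamma(-i\xi)\int s^{i\xi}w_k(s)\,ds.$$

This function is real analytic and not identically zero. The Fourier transforms $\int g_k(\pm e^u)e^{-i\xi u}du$ equal $\gamma_kA_k$ and $\gamma_kB_k$, respectively. Fourier inversion now yields

$$\int r(s)\prod_kw_k(s_k)\,ds=\frac{(2\pi)^{1-d}}{\pi i}\int_{\mathbb R^{d-1}}\prod_k\gamma_k(\xi_k)\Big\{\prod_kA_k(\xi_k)-\prod_kB_k(\xi_k)\Big\}d\xi_1\cdots d\xi_{d-1},\tag{10}$$

where $\xi_d=-\xi_1-\dots-\xi_{d-1}$ and the integrand on the right is integrable.

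Suppose that $r=0$. Replacing $w_k(s)$ by $w_k(s/a_k)/a_k$ multiplies $\gamma_k(\xi_k)$ by $a_k^{i\xi_k}$. As $a_1,\dots,a_{d-1}>0$ are arbitrary, the integrand on the right of (10) has Fourier transform zero. The zeros of each $\gamma_k$ are isolated, so (9) holds almost everywhere, and hence everywhere by continuity.

Conversely, suppose that (9) holds. Setting some $\xi_k$ equal to zero shows that it holds for every subfamily. By induction on $d$, we may therefore assume that $r(s)=0$ whenever $s\ne0$ has a vanishing coordinate. The left side of (10) is zero. Letting $w_k$ approach $\delta_{s_k}-\delta_{s_k'}$ gives

$$\sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}r(s^S)=0,$$

where $s^S$ has coordinates $s_k'$ for $k\in S$ and $s_k$ otherwise. Take $s'=(\lambda,\lambda^2,\dots,\lambda^2)$ and let $\lambda\downarrow0$. For a non-empty proper subset $S$, the term tends to zero by continuity. For the full set it equals $\pm r(1,\lambda,\dots,\lambda)$, which also tends to zero. Thus $r(s)=0$. ∎

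Let $\mathbb H$ be the open upper half-plane.

**Lemma 2** *Let $P(Z<0)=\tau$ and $P(Z=0)=0$. The following statements are equivalent.*

*(a) $Z$ is $\tau$-symmetric.*

*(b) $B(\xi)=e^{\pi(2\tau-1)\xi}A(\xi)$ for all $\xi\in\mathbb R$.*

*(c) The function $u(z)=E[1-\arg(z-Z)/\pi]$, $z\in\mathbb H$, equals $\tau$ on the ray $\{s(i-\cot\pi\tau):s>0\}$.*

*Proof* By (7), statement (b) is equivalent to

$$\sinh(\pi\tau\xi)\,M^+(\xi)=\sinh(\pi(1-\tau)\xi)\,M^-(\xi).\tag{11}$$

Both (a) and (11) are unchanged when $(Z,\tau)$ is replaced by $(-Z,1-\tau)$. To compare them we may therefore assume $\tau\ge1/2$.

By (4), $V_\tau$ satisfies (11). Multiplication by an independent $W>0$ multiplies both $M^+$ and $M^-$ by $E[W^{i\xi}]$, so (a) implies (b). Conversely, assume (11), and let $W$ have the law of $-Z$ given $Z<0$. Then $Z$ and $WV_\tau$ have the same transform $M^-$, and by (11) the same transform $M^+$. They consequently have the same distribution.

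For (c), let $C$ be standard Cauchy and independent of $Z$, and put $C_\tau=C+\cot\pi\tau$. Then $P(C_\tau<0)=\tau$. Since $u(x+iy)=P(Z\le x+yC)$, the symmetry of $C$ gives

$$u(s(i-\cot\pi\tau))=P(Z+sC_\tau\le0).$$

The function $z\mapsto(-iz)^{i\xi}$ is bounded and holomorphic on $\mathbb H$, so Poisson's formula shows that the transforms of $C_\tau$ are

$$A_C(\xi)=(1-i\cot\pi\tau)^{i\xi},\qquad B_C(\xi)=\overline{A_C(-\xi)}=(1+i\cot\pi\tau)^{i\xi}.$$

They have no zeros, and $B_C(\xi)/A_C(\xi)=e^{\pi(2\tau-1)\xi}$. By Lemma 1, (c) is equivalent to $A(\xi)A_C(-\xi)=B(\xi)B_C(-\xi)$, which is (b). ∎

**Lemma 3** *Let $Z_1,\dots,Z_d$ be independent with bounded densities and $P(Z_k<0)=\tau$. If all $Z_k$ are $\tau$-symmetric, then (8) holds. If $d\ge3$, the converse is also true.*

*Proof* Condition (b) of Lemma 2 implies (9), which proves the first assertion.

For the converse it suffices to treat $Z_1$. In a neighborhood of zero, the functions $\chi_k=B_k/A_k$ are continuous and non-zero, with $\chi_k(0)=1$. By (9),

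$$\chi_1(\xi)\chi_2(\zeta)\chi_3(-\xi-\zeta)=1$$

for small $\xi$ and $\zeta$. Setting either variable equal to zero gives $\chi_1(\xi)=\chi_2(\xi)=1/\chi_3(-\xi)$. Hence $\chi_1(\xi+\zeta)=\chi_1(\xi)\chi_1(\zeta)$, and so $\chi_1(\xi)=e^{c\xi}$ near zero for some $c\in\mathbb C$.

Thus the right side of (7), computed for $Z_1$, vanishes near zero. Dividing by $\xi$ and letting $\xi\to0$ gives $(\pi-c)\tau=(\pi+c)(1-\tau)$, that is, $c=\pi(2\tau-1)$.

The bounded density implies $E|Z_1|^{-1/2}<\infty$. Therefore $M_1^\pm$ extend to functions that are holomorphic for $0<\operatorname{Im}\xi<1/2$ and continuous up to the real axis. The same holds for $B_1(\xi)-e^{c\xi}A_1(\xi)$, which vanishes on a real interval. By Schwarz reflection and the identity theorem, it vanishes identically. Lemma 2 shows that $Z_1$ is $\tau$-symmetric. ∎

*Proof of Theorem 1* Let $q(s)$ be the $\tau$-quantile of $\sum_ks_k\varepsilon_k$. This function is continuous on $[0,\infty)^d$ and homogeneous of degree one, and

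$$Q(\tau|x)=\sum_km_k(x_k)+q(\sigma_1(x_1),\dots,\sigma_d(x_d)).$$

Put $Z_k=\varepsilon_k-q_k(\tau)$. By Assumption 1, statement (8) is equivalent to

$$q(s)=\sum_ks_kq_k(\tau),\qquad s\in[0,\infty)^d.\tag{12}$$

If all $Z_k$ are $\tau$-symmetric, Lemma 3 gives (12), and hence (5) and (1).

Conversely, suppose that (1) holds, and choose $x^0$ with $\sigma_k(x_k^0)=0$ for all $k$. By additivity, $Q(\tau|x)-Q(\tau|x^0)$ is the sum of the $d$ increments obtained by changing one coordinate of $x^0$ at a time. This gives the identity in (12) on the box $\prod_k[0,\max\sigma_k]$. Homogeneity extends it to $[0,\infty)^d$, and Lemma 3 completes the proof. ∎

*Proof of Corollary 1* Part (a) is immediate. For (b), note that $E|WV_\tau|^p=E[W^p]\,E|V_\tau|^p$. By (3), the last factor is finite for $0<p<\alpha$ and infinite for $p=\alpha$.

To see that $\alpha$ cannot be lowered, let $W$ be exponentially distributed. Then $WV_\tau$ has full support and finite moments of all positive orders below $\alpha$. Its density is bounded by a multiple of $E|V_\tau|^{-1}$, which is finite by (4). Thus it satisfies Assumption 1.

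In (c), integrability gives $E[W]<\infty$. Since $E[V_\tau]=0$, we obtain $E\varepsilon_k=q_k(\tau)$. ∎

## Appendix B: Proof of Theorem 2

Fix one error $\varepsilon$, with distribution function $F$ and quantile function $q(\cdot)$. Let $\mathcal S$ be the set of levels $\tau$ for which $\varepsilon-q(\tau)$ is $\tau$-symmetric. By Theorem 1, $\mathcal T$ is the intersection of the $d$ sets obtained in this way.

The function $u(z)=E[1-\arg(z-\varepsilon)/\pi]$ is the Poisson integral of $F$. It is harmonic on $\mathbb H$ and extends continuously to $\mathbb R$ with boundary values $F$. Let $\ell_\tau$ be the line through $q(\tau)$ at the angle $\pi(1-\tau)$. By Lemma 2,

$$\tau\in\mathcal S\quad\Longleftrightarrow\quad u=\tau\ \text{ on }\ \ell_\tau\cap\mathbb H.\tag{13}$$

In particular, $\mathcal S$ is closed in $(0,1)$.

**Lemma 4** *If $\tau_1\ne\tau_2$ belong to $\mathcal S$ and $\tau_3=2\tau_2-\tau_1\in(0,1)$, then $\tau_3\in\mathcal S$. Moreover, the lines $\ell_{\tau_1},\ell_{\tau_2},\ell_{\tau_3}$ have a common point.*

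*Proof* Let $R$ be the reflection in $\ell_{\tau_2}$. By Schwarz reflection, $u(Rz)=2\tau_2-u(z)$ on the convex domain $\mathbb H\cap R\mathbb H$.

The line $R\ell_{\tau_1}$ has the angle $\pi(1-\tau_3)\in(0,\pi)$. Hence all sufficiently distant points of $\ell_{\tau_1}\cap\mathbb H$ are mapped into $\mathbb H$, and $u=\tau_3$ at their images. Since $u$ is real analytic, $u=\tau_3$ on all of $R\ell_{\tau_1}\cap\mathbb H$.

By continuity, this line meets the real axis at $q(\tau_3)$. It therefore equals $\ell_{\tau_3}$, and (13) applies. Finally, $R$ fixes the intersection point of $\ell_{\tau_1}$ and $\ell_{\tau_2}$. ∎

*Proof of (a)* The set $\mathcal T$ is closed in $(0,1)$. By repeated use of Lemma 4, if it contains $\tau_0$ and $\tau_0+h$, it contains $(\tau_0+h\mathbb Z)\cap(0,1)$.

If $\mathcal T$ has distinct points arbitrarily close together, it is therefore dense and equals $(0,1)$. Otherwise it is finite. If it has at least two points, let $h$ be the smallest distance between them. Every point of $(0,1)$ is at distance less than $h$ from a member of the corresponding progression in $(0,1)$. So $\mathcal T$ has no further points. A single point is the case $h=1$.

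*Proof of (b)* Suppose that $\mathcal S=(0,1)$. For each $n\ge2$, Lemma 4 shows that the lines $\ell_{j/2^n}$, $0<j<2^n$, have a common point. This point is the intersection of $\ell_{1/2}$ and $\ell_{3/4}$, say $a-ib$.

Thus $q(\tau)=a-b\cot\pi\tau$ for dyadic $\tau$, and by continuity for all $\tau$. Since $q$ is strictly increasing, $b>0$ and $\varepsilon$ is Cauchy. The converse holds because the location and scale parameters of independent Cauchy variables add.

*Proof of (c)* By Corollary 1, an asymmetric error with finite variance gives $\mathcal T=\emptyset$. The error $WV_{\tau_0}$ with exponential $W$ is integrable, so it gives $\mathcal T=\{\tau_0\}$. Part (b) covers $\mathcal T=(0,1)$.

It remains to consider a progression with at least two points in $(0,1)$. Then $\lambda=1/h>1$. For $0<a<1/(\pi\lambda)$ and $\operatorname{Im}z\ge0$ define

$$u_a(z)=1-\frac{\arg(z+i)}\pi+a\operatorname{Im}\big\{e^{i\pi\lambda(1-\tau_0)}(z+i)^{-\lambda}\big\}.$$

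On the real axis, the derivative of $u_a$ differs from $1/\{\pi(1+y^2)\}$ by at most $a\lambda/(1+y^2)$. The limits at $-\infty$ and $\infty$ are $0$ and $1$. The restriction of $u_a$ to $\mathbb R$ is thus a distribution function satisfying Assumption 1. As $u_a$ is bounded, harmonic and continuous up to the boundary, it is the Poisson integral of this distribution function.

At the points $z=-i+te^{i\pi(1-\tau)}$ of the closed upper half-plane,

$$u_a(z)=\tau+a\,t^{-\lambda}\sin\{\pi\lambda(\tau-\tau_0)\}.\tag{14}$$

If $\tau\in\tau_0+h\mathbb Z$, then $u_a=\tau$ on this half-line, including its real endpoint. That endpoint is therefore $q(\tau)$, and $\tau\in\mathcal S$ by (13).

Conversely, let $\tau\in\mathcal S$, and let $D$ be the distance from $-i$ to $\ell_\tau$. As $|z|\to\infty$ along $\ell_\tau\cap\mathbb H$,

$$\Big|1-\frac{\arg(z+i)}{\pi}-\tau\Big|=\frac{D+o(1)}{\pi|z|}.$$

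The last term in the definition of $u_a$ is $O(|z|^{-\lambda})=o(|z|^{-1})$. Hence (13) forces $D=0$, and (14) gives $\tau\in\tau_0+h\mathbb Z$. ∎

## Appendix C: Proof of Theorem 3

In both parts, sufficiency follows from Lemma 3. In part (b) the lemma is applied to the $d+1$ variables $\varepsilon_k-E\varepsilon_k$. We prove necessity.

Let $q(s)$ be the $\tau$-quantile of $\sum_{k=1}^ds_k\varepsilon_k$ in case (a), and of $\varepsilon_0+\sum_{k=1}^ds_k\varepsilon_k$ in case (b). It is continuous on $[0,\infty)^d$. Let $p_k$ be the density of $\varepsilon_k$. In case (b), the distribution function of the sum is

$$G(y,s)=\int_{\{u_0+\dots+u_d\le0\}}p_0(u_0+y)\prod_{k=1}^d\frac1{s_k}\,p_k\Big(\frac{u_k}{s_k}\Big)\,du.$$

In case (a) the same formula holds with $u_0$ and $p_0$ omitted and with $u_1+y$ in place of $u_1$ in the argument of $p_1$.

Let $(y,s)$ vary in a small complex neighborhood of a point of $\mathbb R\times(0,\infty)^d$. All arguments of the densities then lie in $\Omega$, and Assumption 3 provides an integrable majorant. So $G$ is holomorphic there. At real points $\partial_yG>0$, and the implicit function theorem shows that $q$ is real analytic on $(0,\infty)^d$.

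The range of each $\sigma_k$ contains an open interval of positive numbers. Under $H_0(\tau)$, the mixed second differences of $q$ vanish on the product of these intervals. Thus $\partial_j\partial_kq=0$ for $j\ne k$ on this box, and by analyticity on all of $(0,\infty)^d$. With unit vectors $e_k$, continuity gives

$$q(s)-q(0)=\sum_{k=1}^d\{q(s_ke_k)-q(0)\},\qquad s\in[0,\infty)^d.\tag{15}$$

In case (a) this is (12), and Lemma 3 applies.

For case (b) we use a first-order expansion of the kind found in Gouriéroux et al. (2000). Let $U$ be integrable and independent of $\varepsilon_j$. Since $p_j$ is bounded and continuous, dominated convergence gives, for fixed $y$ and $t\to\infty$,

$$P\big(U+t\varepsilon_j\le tq_j(\tau)+y\big)=\tau+\frac{p_j(q_j(\tau))\,(y-EU)}{t}+o(1/t).$$

As $p_j>0$, the $\tau$-quantile of $U+t\varepsilon_j$ is

$$tq_j(\tau)+EU+o(1).\tag{16}$$

Choose $j\ne k$, which is possible because $d\ge2$. Apply (16) with $U=\varepsilon_0+s_k\varepsilon_k$ and with $U=\varepsilon_0$. By (15),

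$$q(s_ke_k)-q(0)=q(s_ke_k+te_j)-q(te_j)\longrightarrow s_kE\varepsilon_k\qquad(t\to\infty).$$

Hence $q(s)=q(0)+\sum_ks_kE\varepsilon_k$. Comparing $q(te_j)$ with (16) gives $q_j(\tau)=E\varepsilon_j$ and $q(0)=E\varepsilon_0$.

After rescaling, (8) holds for the $d+1\ge3$ variables $\varepsilon_k-E\varepsilon_k$, $k=0,\dots,d$. Each of them has $\tau$-quantile zero, so they are $\tau$-symmetric by Lemma 3. The assertion for finite variances follows because $E[V_\tau^2]=\infty$ for $\tau\ne1/2$. ∎
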